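# Metric Adaptivity in Online Learning: Chaining in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when the similarity between experts becomes known only after the last round. The goal is a chaining bound on the regret in the Euclidean metric that the data happen to produce. We give two algorithms which need only a prior over the experts. The first sees nothing but past losses, and the second also sees the current advice. Both attach a scale-free potential, derived from FreeGrad, to every *pair* of experts. Matching lower bounds determine the minimax regret, up to absolute constants, for every profile of prior mass around the comparator. As applications, we obtain explicit forecasters for the sequential-entropy rates of online regression, and a black-box conversion of a mistake bound $M$ into regret $O(\sqrt{ML})$ against comparators with at most $L\ge M$ errors.

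## 1. Introduction

In prediction with expert advice, a learner repeatedly combines $N$ experts and tries to keep its *regret* against each of them small. Large expert sets are usually redundant. Let $d(i,j)$ be the Euclidean distance between the loss sequences of experts $i$ and $j$ after $T$ rounds. Given a prior $\pi$, we measure the redundancy around expert $i$ by

$$H_i(r):=\ln\frac1{\pi\{j: d(i,j)\le r\}}.$$

Quantile bounds (Chaudhuri et al., 2009; Koolen and van Erven, 2015) exploit redundancy without knowing $d$. They do so at a single radius, which gives regret of order $\sqrt{TH_i(r)}+r\sqrt T$. Chaining uses all radii at once, and leads to the majorizing-measure integral of Fernique and Talagrand (see Talagrand, 1987),

$$\int_0^\infty\sqrt{H_i(r)}\,dr. \tag{1}$$

This can be polynomially smaller. However, existing chaining forecasters build their nets in a metric that is known beforehand, such as that of a fixed design (Cesa-Bianchi and Lugosi, 1999) or the supremum norm (Gaillard and Gerchinovitz, 2015).

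*Can a learner chain in a metric that it does not know?* This formulation is ours, but it contains an earlier problem and bears on another. The sharp worst-case chaining bounds (Rakhlin and Sridharan, 2014; Alon et al., 2021; Block et al., 2021) use path-dependent metrics and are proved by minimax duality. Gaillard and Gerchinovitz (2015) left open how to reach such sequential-entropy rates with an explicit forecaster. Foster et al. (2017) asked when regret can be bounded by the empirical complexity of the realized sequence. For $N$ arbitrary experts, their bound loses a factor $\ln N$.

**Contributions.** Our main result is an algorithm, FreeChain, whose regret against every expert $i$, at every time and on every sequence, is at most a constant times

$$\int_0^\infty\sqrt{H_i(r)}\,dr+\ln\frac e{\pi_i}.$$

When the advice is shown before the learner predicts, a second algorithm achieves (1) alone, in the metric of the advice. Neither algorithm needs tuning for these bounds, and neither bound contains a logarithm of $T$.

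Truncated forms of the two bounds are optimal for every profile $H_i$. For instance, if $H_i(r)\le(\sqrt T/r)^p$, the rates are as follows.

| | $p\le1$ | $1<p<2$ | $p>2$ |
|---|---|---|---|
| Single-radius bound | $T^{\frac{p+1}{p+2}}$ | $T^{\frac{p+1}{p+2}}$ | $T^{\frac{p+1}{p+2}}$ |
| Losses only (tight) | $\sqrt T$ | $T^{\frac p{p+1}}$ | $T^{\frac p{p+1}}$ |
| Advice shown first (tight) | $\sqrt T$ | $\sqrt T$ | $T^{1-\frac1p}$ |

Our starting point is the FreeGrad potential of Mhammedi and Koolen (2020), which competes with a coefficient of unknown size on a feature of unknown variance. The difference between two experts is such a feature, and its variance is $d(i,j)^2$. A chain is a linear combination of these features. It can therefore serve as a comparator, chosen in the analysis once $d$ is known.

**Related Work.** From Mhammedi and Koolen (2020) we take the FreeGrad inequality, the use of features as hints, and the device of enforcing a constraint by minimizing the potential over a multiplier. We remove the dependence on an initial scale by averaging over it. The Gaussian case of the resulting potential is the one of Harvey et al. (2020), and Zhang et al. (2024) remove the range ratio by a different discretization.

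Deducing pointwise bounds from a double integral of increments goes back to Garsia et al. (1970). Audibert and Bousquet (2007) combine priors, chaining and empirical distances for independent data. Liautaud et al. (2025) place parameter-free learners on the nodes of a fixed tree. Cohen and Mannor (2017) compete with a supremum-norm packing chosen in hindsight, at a cost polynomial in its size.

The prior in (1) cannot also be chosen in hindsight. With $k$ distinct experts that would give regret $\sqrt{T\ln k}$, whereas $\Omega(\sqrt{kT})$ can be forced (Gofer et al., 2013).

**Outline.** Section 2 reduces chaining to the control of one potential. Section 3 gives the two algorithms, Section 4 the lower bounds, and Section 5 the applications. Longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Setting and Notation

The expert set $[N]$ is finite and $\pi$ has full support. We consider two protocols.

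- In the *Hedge protocol*, the learner picks a distribution $w_t$ on $[N]$, then observes $\ell_t\in[0,1]^N$ and suffers $\langle w_t,\ell_t\rangle$. We set $V_t(i,j):=\sum_{s\le t}(\ell_{s,i}-\ell_{s,j})^2$.
- In the *advice protocol*, the learner sees $a_t\in[0,1]^N$, predicts $\hat y_t\in[0,1]$, and then observes a convex 1-Lipschitz loss $\ell_t\colon[0,1]\to\mathbb R$. Expert $i$ suffers $\ell_t(a_{t,i})$. We set $V_t(i,j):=\sum_{s\le t}(a_{s,i}-a_{s,j})^2$.

In both cases $R_T(i)$ is the learner's cumulative loss minus that of expert $i$. We put $d:=\sqrt{V_T}$, define $H_i$ as above, and let

$$\alpha_i(n):=\min\{r\ge0:H_i(r)\le n\},\qquad I_i(n):=\int_0^\infty\sqrt{\min\{H_i(r),n\}}\,dr.$$

For distributions $Q,Q'$ we write $d(Q,Q'):=\sum_{i,j}Q_iQ'_jd(i,j)$. A *chain* consists of distributions $Q_1,\dots,Q_K$ and numbers $n_1\le\dots\le n_K$ such that $n_k\ge k$ and $Q_k\le e^{n_k}\pi$ coordinate-wise. By convention $Q_0=\pi$ and $n_0=0$. The letter $C$ denotes absolute constants.

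### 2.2 A Potential without an Initial Scale

For $h\in\{0,1\}$ and $V>0$, let

$$\phi_h(G,V):=\frac1{\sqrt V}\exp\left(\frac{G^2}{2V+2h|G|}\right).$$

**Lemma 1 (Mhammedi and Koolen, 2020, first lemma of Appendix A).** *For all $G\in\mathbb R$, $V>0$ and $|g|\le1$,*
$$\phi_1(G+g,V+g^2)\le\phi_1(G,V)+g\,\partial_G\phi_1(G,V).$$

FreeGrad starts from an initial variance $s^2$ and pays a logarithm of $V/s^2$. In a chain this would cost $\sqrt{T\ln T}$ at the first link, and no single $s$ suits all links. Since Lemma 1 holds for every $V>0$, we can use all initial scales together. For $V\geq 0$, define

$$\Psi_h(G,V):=\int_0^\infty\big(s\,\phi_h(G,s^2+V)-1\big)\,ds.$$

Substituting $u=\sqrt{s^2+V}$ gives

$$\Psi_h(G,V)=F_h(G,V)-\sqrt V,\qquad F_h(G,V):=\int_{\sqrt V}^\infty\left[\exp\left(\frac{G^2}{2u^2+2h|G|}\right)-1\right]du\ge0. \tag{2}$$

**Lemma 2.** *(a) The function $\Psi_1$ is finite and continuously differentiable in $G$. For $|g|\le1$,*
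$$\Psi_1(G+g,V+g^2)\le\Psi_1(G,V)+g\,\partial_G\Psi_1(G,V).$$

*(b) Suppose that $V>0$ or $G=0$. For $|g|\le\Delta$,*
$$\Psi_0(G+g,V+\Delta^2)\le\Psi_0(G,V)+g\,\beta(G,V,\Delta),$$
*where $\beta(G,V,0):=0$, and otherwise*
$$\beta(G,V,\Delta):=\frac{\Psi_0(G+\Delta,V+\Delta^2)-\Psi_0(G-\Delta,V+\Delta^2)}{2\Delta}.$$

### 2.3 A Reduction from Chains to Pairs

For $z\in\mathbb R^N$, let $\mathcal E_h(z):=\sum_{i,j}\pi_i\pi_jF_h(z_i-z_j,d(i,j)^2)$. This one number controls every link of every chain.

**Lemma 3.** *If $Q\le e^n\pi$, $Q'\le e^{n'}\pi$ and $\Lambda\ge1$, then*
$$\langle Q-Q',z\rangle\le e^{n+n'-\Lambda}\mathcal E_h(z)+12\,d(Q,Q')\sqrt\Lambda+12h\Lambda.$$

We call $z$ an *$h$-certificate* if

$$\langle\pi,z\rangle+\sum_{i,j}\pi_i\pi_j\Psi_h\big(z_i-z_j,d(i,j)^2\big)\le0. \tag{3}$$

**Lemma 4.** *Let $z$ be an $h$-certificate. Then every chain satisfies*
$$\langle Q_K,z\rangle\le d(\pi,\pi)+\sum_{k=1}^K\Big(21\,d(Q_k,Q_{k-1})\sqrt{n_k}+36hn_k\Big). \tag{4}$$
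*Moreover, for all $i$ and $n\ge1$, some distribution $Q$ supported within distance $\alpha_i(n)$ of $i$ satisfies*
$$\langle Q,z\rangle\le300\,I_i(n)+150\,hn.$$

Lemmas 2–4 are proved in Appendix A.

### 2.4 Outlook

Condition (3) mentions no net, radius or comparator. It remains to design learners whose regret vector is always dominated by a certificate.

## 3. Metric-Adaptive Algorithms

### 3.1 FreeChain: Chaining from Losses Alone

In the Hedge protocol, consider

$$P_t(z):=\langle\pi,z\rangle+\sum_{i,j}\pi_i\pi_j\Psi_1\big(z_i-z_j,V_t(i,j)\big).$$

The gradient of $P_t$ at the regret vector $R_t$ may have negative entries. The usual reductions to the simplex alter the losses, and with them the metric. We instead minimize over a multiplier, which leaves $V_t$ untouched:

$$\Phi_t:=\min_{\lambda\in[0,\infty)^N}P_t(R_t+\lambda).$$

The minimum is attained, because $P_t$ is continuous, $F_1\ge0$, and $\pi$ has full support. Write $z_t=R_t+\lambda_t$ for a minimizing point.

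**Definition 5 (FreeChain).** In round $t+1$, play $w_{t+1}:=\nabla P_t(z_t)$.

This is a distribution. Every coordinate of $\lambda_t$ may be increased, so optimality gives $w_{t+1}\ge0$. The identity $P_t(z+c\mathbf 1)=P_t(z)+c$ shows that the entries sum to one. Computing $z_t$ is a convex program in $N$ variables.

**Theorem 6.** *FreeChain ensures that $z_T\ge R_T$ is a $1$-certificate for all $T$. Consequently, for all experts $i$ and all $n\ge1$,*
$$R_T(i)\le300\,I_i(n)+150\,n+\alpha_i(n)\sqrt T.$$

**Proof.** Let $r:=R_{t+1}-R_t$. Then $\langle w_{t+1},r\rangle=0$, and $r_i-r_j=\ell_{t+1,j}-\ell_{t+1,i}\in[-1,1]$. Keeping the old multiplier and applying Lemma 2(a) to each pair gives

$$\Phi_{t+1}\le P_{t+1}(z_t+r)\le P_t(z_t)+\langle\nabla P_t(z_t),r\rangle=\Phi_t.$$

Hence $P_T(z_T)\le\Phi_0\le P_0(0)=0$, which is (3).

By Cauchy–Schwarz, $R_T(i)\le R_T(j)+d(i,j)\sqrt T$ for every $j$. Average this over the distribution $Q$ of Lemma 4, and use $R_T\le z_T$. ∎

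For $n=\ln(e/\pi_i)$ we have $\alpha_i(n)=0$, which gives the bound stated in the introduction.

### 3.2 Hinted-FreeChain: Using the Advice

The term $150n$ arises because two experts that have been close so far may suddenly separate. In the advice protocol, the hint $|a_{t,i}-a_{t,j}|$ announces this in time, so we can work with $h=0$.

Let $\delta_t$ be the subgradient of $\ell_t$ at $\hat y_t$, relative to $[0,1]$, of least absolute value. Then $|\delta_t|\le1$. Also $\delta_t\ge0$ if $\hat y_t=1$, and $\delta_t\le0$ if $\hat y_t=0$. Define

$$r_{t,i}:=\delta_t(\hat y_t-a_{t,i}),\qquad Z_{t,i}:=\sum_{s\le t}r_{s,i},\qquad U_{t,i}:=\sum_{s\le t}r_{s,i}^2.$$

The algorithm has a switch $\eta$, which is $0$ for general losses and $1/4$ for the square loss.

**Definition 7 (Hinted-FreeChain).** In round $t$, set
$$v_i:=e^{\eta Z_{t-1,i}-\eta^2U_{t-1,i}},\qquad \beta_{ij}:=\beta\big(Z_{t-1,i}-Z_{t-1,j},\,V_{t-1}(i,j),\,|a_{t,i}-a_{t,j}|\big).$$
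Predict the point $\hat y_t\in[0,1]$ closest to
$$\tilde y_t:=\frac{\sum_i\pi_iv_ia_{t,i}+\sum_{i,j}\pi_i\pi_j\beta_{ij}(a_{t,i}-a_{t,j})}{\sum_i\pi_iv_i}.$$

For a comparator sequence $f\in[0,1]^T$, let $R_T(f):=\sum_t(\ell_t(\hat y_t)-\ell_t(f_t))$. Given a chain, let $\rho_k^2:=\mathbb E_{i\sim Q_k}\sum_t(a_{t,i}-f_t)^2$.

**Theorem 8.** *(a) With $\eta=0$, the vector $Z_T$ is a $0$-certificate, and $R_T(f)\le\langle Q_K,Z_T\rangle+\rho_K\sqrt T$ for every $f$ and every chain. Moreover, for every expert $i$,*
$$R_T(i)\le301\int_0^\infty\sqrt{\min\{H_i(r),T\}}\,dr.$$

*(b) Let $\eta=1/4$ and $\ell_t(y)=\frac12(y-y_t)^2$ with $y_t\in[0,1]$. Put $\tau:=\ln(4+\sqrt T)$. For every $f$ and every chain,*
$$R_T(f)\le C\Big(n_1+\tau+\rho_1^2+\sum_{k=2}^K(\rho_k+\rho_{k-1})\sqrt{n_k+\tau}\Big)+\rho_K\sqrt T.$$

The proof is in Appendix B. In part (b), the curvature of the loss replaces the first link by the much smaller cost $n_1+\rho_1^2$.

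## 4. Lower Bounds

Fix $T\ge2$. A *profile* is a non-increasing function $H\colon[0,\sqrt T]\to[1,\infty]$. Expert $i$ *fits* $H$ on a sequence if $H_i\le H$ on $[0,\sqrt T]$. Define

$$I(H):=\int_0^{\sqrt T}\sqrt{\min\{H(r),T\}}\,dr,\qquad J(H):=\sup_{0<r\le\sqrt T}\min\{r\sqrt T,H(r)\}.$$

The next two lemmas are proved in Appendix C.

**Lemma 9.** *For every profile $H$ there is a finite expert set with a prior such that, in either protocol, every learner suffers expected regret at least $I(H)/12$ on some sequence, against an expert that fits $H$.*

**Lemma 10.** *In the Hedge protocol, the same statement holds with $J(H)/10$ in place of $I(H)/12$.*

**Theorem 11.** *For every profile $H$, consider the minimax regret against experts that fit $H$, in the worst case over finite priors. Up to absolute constants, it equals $I(H)+J(H)$ in the Hedge protocol and $I(H)$ in the advice protocol.*

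**Proof.** The lower bounds are Lemmas 9 and 10. Since $H_i(r)=0$ for $r\ge\sqrt T$, Theorem 8(a) gives the upper bound in the advice protocol.

In the Hedge protocol, note that $J:=J(H)$ lies in $[1,T]$. If $2J\ge T$, the regret is trivially at most $2J$. Otherwise the definition of $J$ gives $H(2J/\sqrt T)\le J$, so $\alpha_i(J)\le2J/\sqrt T$. Theorem 6 with $n=J$ then bounds the regret by $300I(H)+152J$. ∎

For $H(r)=(\sqrt T/r)^p$ we have $J(H)=T^{p/(p+1)}$. The integral $I(H)$ has order $\sqrt T$ for $p<2$ and $T^{1-1/p}$ for $p>2$. This gives the table in Section 1.

## 5. Applications to Online Regression and Classification

To apply our algorithms, it suffices to name a prior. The priors below live on exponentially many experts, so the resulting learners are explicit but not computationally efficient. The proofs are in Appendix D.

**Regression.** Let $\mathcal F\subseteq[0,1]^{\mathcal X}$. In each round the learner sees $x_t$ and predicts, and it competes with the sequences $(f(x_t))_t$ for $f\in\mathcal F$.

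Consider a complete binary tree whose inner nodes are labelled by pairs $(x,s)$. It is *$\epsilon$-shattered* if every root-to-leaf path has an $f\in\mathcal F$ with $f(x)\ge s+\epsilon/2$ at its right turns and $f(x)\le s-\epsilon/2$ at its left turns. The sequential fat-shattering dimension $\mathrm{fat}_\epsilon(\mathcal F)$ is the largest depth of such a tree (Rakhlin et al., 2015). Write $\varphi(\epsilon):=\min\{\mathrm{fat}_\epsilon(\mathcal F),T\}$.

**Theorem 12.** *For every $\mathcal F$ and $T\ge2$ there is an explicit prior with which Hinted-FreeChain has the following guarantees.*

*(a) For convex 1-Lipschitz losses, the regret is at most $C\sqrt T\,\big(1+\int_0^1\sqrt{\varphi(\epsilon)}\,d\epsilon\big)$.*

*(b) For the square loss, suppose that $\varphi(\epsilon)\le A\epsilon^{-p}$ with $p>0$. Up to a constant depending on $A$ and $p$, the regret is at most $T^{p/(p+2)}$ if $p<2$, $\sqrt T\ln T$ if $p=2$, and $T^{1-1/p}$ if $p>2$.*

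Bounds of type (a) were proved non-constructively by Block et al. (2021).

Part (b) answers the question of Gaillard and Gerchinovitz (2015). An $\epsilon$-shattered tree of depth $m$ needs $2^m$ elements in any sequential supremum-norm cover of radius below $\epsilon/2$. So our hypothesis holds whenever the sequential entropy grows like $\epsilon^{-p}$, and we obtain the minimax rates of Rakhlin and Sridharan (2014). We also avoid the logarithmic factors that their analysis incurs in passing from dimensions to covers.

**Classification.** Let the examples lie in any set, and let the loss take values in $\{0,1\}$. A deterministic learner $\mathsf A$ has *mistake bound* $M\ge1$ for a class $\mathcal F$ if it errs at most $M$ times on every sequence on which some $f\in\mathcal F$ never errs.

**Theorem 13.** *Let $L\ge M$ be an integer. FreeChain, run on copies of $\mathsf A$, makes at most $L_f+C\sqrt{ML}$ mistakes in expectation on every sequence on which some $f\in\mathcal F$ makes $L_f\le L$ mistakes.*

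Taking $L=T$ and the Standard Optimal Algorithm gives the optimal agnostic rate $\sqrt{MT}$, with $M$ the Littlestone dimension. That rate was obtained through duality by Alon et al. (2021) for binary labels, and by Ashkezari and Ben-David (2026) for arbitrary label spaces. Filmus et al. (2023) proved the small-loss bound for binary labels. To our knowledge, the black-box small-loss form for arbitrary $0$–$1$ losses is new. Its proof uses adaptivity to the metric directly, since the realized distances decide where the chain stops.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2

(a) For $h=1$, the exponent in (2) is at most $\min\{|G|/2,\,G^2/(2u^2)\}$. Its derivative in $G$ is continuous and has absolute value at most $\min\{1,|G|/u^2\}$. By dominated convergence, $\Psi_1$ is finite and continuously differentiable, and we may differentiate under the integral.

Now apply Lemma 1 at $(G,s^2+V)$, multiply by $s$, subtract $1$ from both sides, and integrate over $s$.

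(b) The case $\Delta=0$ is trivial. For $\zeta\sim\mathcal N(0,s^{-2})$ we have

$$s\,\phi_0(G,s^2+V)=\mathbb E\,e^{\zeta G-\zeta^2V/2}.$$

Thus $\Psi_0$ is convex in $G$, and the inequality $\cosh(\zeta\Delta)\le e^{\zeta^2\Delta^2/2}$ gives

$$\tfrac12\Psi_0(G+\Delta,V+\Delta^2)+\tfrac12\Psi_0(G-\Delta,V+\Delta^2)\le\Psi_0(G,V).$$

By convexity, $\Psi_0(G+g,V+\Delta^2)$ is at most the left-hand side plus $g\,\beta(G,V,\Delta)$. ∎

### A.2 Proof of Lemma 3

We claim that for all $G$ and all $V\ge0$,

$$|G|\le e^{-\Lambda}F_h(G,V)+12\sqrt{V\Lambda}+12h\Lambda. \tag{5}$$

We may assume that $|G|>12\sqrt{V\Lambda}+12h\Lambda$. Then $u_0:=|G|/(12\sqrt\Lambda)$ exceeds $\sqrt V$. For $u\in[u_0,2u_0]$,

$$2u^2+2h|G|\le\frac{G^2}{18\Lambda}+\frac{G^2}{6\Lambda}\le\frac{G^2}{4\Lambda}.$$

Since $e^{3\Lambda}-1\ge19\Lambda$ for $\Lambda\ge1$, it follows that

$$F_h(G,V)\ge u_0(e^{4\Lambda}-1)\ge u_0e^\Lambda(e^{3\Lambda}-1)\ge e^\Lambda|G|.$$

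This proves (5). Apply it with $G=z_i-z_j$ and $V=d(i,j)^2$, and average over $Q\otimes Q'\le e^{n+n'}\pi\otimes\pi$. ∎

### A.3 Proof of Lemma 4

By (2), condition (3) says that $\langle\pi,z\rangle+\mathcal E_h(z)\le d(\pi,\pi)$. Write

$$\langle Q_K,z\rangle=\langle\pi,z\rangle+\sum_{k=1}^K\langle Q_k-Q_{k-1},z\rangle,$$

and apply Lemma 3 to the $k$-th term with $\Lambda=3n_k$. The coefficients of $\mathcal E_h(z)$ sum to at most $\sum_ke^{-k}<1$. Since $12\sqrt3<21$, this gives (4).

For the second claim, let $K\ge1$ be minimal with $2^K\ge n$, so that $2^K\le2n$. Let $Q_k$ be $\pi$ conditioned on the ball of radius $\alpha_i(2^k)$ around $i$. This is a chain with $n_k=2^k$, and $Q_K$ is supported within distance $\alpha_i(n)$ of $i$.

Abbreviate $I=I_i(n)$. We have

$$\mathbb E_{j\sim\pi}\,d(i,j)=\int_0^\infty\big(1-e^{-H_i(r)}\big)\,dr\le I.$$

Conditioning on a ball around $i$ can only lower this mean. Hence $d(\pi,\pi)\le2I$ and $d(Q_1,Q_0)\le2I$.

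For $1\le k<K$ we have $d(Q_{k+1},Q_k)\le2\alpha_i(2^k)$. For such $k$, the inequality $r<\alpha_i(2^k)$ implies $2^k<\min\{H_i(r),n\}$. Therefore

$$\sum_{k=1}^{K-1}2^{k/2}\alpha_i(2^k)=\int_0^\infty\sum_{k=1}^{K-1}2^{k/2}\,\mathbf 1\{r<\alpha_i(2^k)\}\,dr\le\frac I{1-2^{-1/2}}\le3.5\,I.$$

The right-hand side of (4) is thus at most $2I+60I+210I+144hn$. ∎

## Appendix B. Proof of Theorem 8

Let $\chi(Z,U):=(e^{\eta Z-\eta^2U}-1)/\eta$, read as $Z$ when $\eta=0$. Consider

$$\Phi_t:=\sum_i\pi_i\chi(Z_{t,i},U_{t,i})+\sum_{i,j}\pi_i\pi_j\Psi_0\big(Z_{t,i}-Z_{t,j},V_t(i,j)\big).$$

Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the quantity $\chi(Z_{t,i},U_{t,i})$ grows by at most $v_ir_{t,i}$ in round $t$.

Lemma 2(b) applies to each pair with $g=\delta_t(a_{t,j}-a_{t,i})$. Its hypothesis holds because $V_{t-1}(i,j)=0$ forces $Z_{t-1,i}=Z_{t-1,j}$. Summing these bounds gives

$$\Phi_t-\Phi_{t-1}\le\delta_t(\hat y_t-\tilde y_t)\sum_i\pi_iv_i.$$

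The right-hand side vanishes if $\tilde y_t\in[0,1]$. Otherwise it is non-positive, by the sign of $\delta_t$ at the endpoints. Hence $\Phi_T\le\Phi_0=0$.

Next, for any distribution $Q$, Cauchy–Schwarz gives

$$\sum_t\delta_t(\hat y_t-f_t)\le\langle Q,Z_T\rangle+\sqrt T\,\Big(\mathbb E_{i\sim Q}\sum_t(a_{t,i}-f_t)^2\Big)^{1/2}. \tag{6}$$

(a) For $\eta=0$, the inequality $\Phi_T\le0$ is (3). By convexity, $R_T(f)$ is at most the left-hand side of (6). This proves the first two claims.

For the last claim, let $f$ be the advice of expert $i$, and take $Q$ from Lemma 4 with $n=T$. Then $R_T(i)\le300I_i(T)+\alpha_i(T)\sqrt T$. The final term is at most $I_i(T)$, because $H_i(r)>T$ for $r<\alpha_i(T)$.

(b) Since $d\le\sqrt T$, the inequality $\Phi_T\le0$ gives

$$4\sum_i\pi_ie^{Z_{T,i}/4-U_{T,i}/16}+\mathcal E_0(Z_T)\le4+\sqrt T=e^\tau.$$

Both terms on the left are non-negative. Jensen's inequality and $Q_1\le e^{n_1}\pi$ yield

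$$\langle Q_1,Z_T\rangle\le4(n_1+\tau)+\tfrac14\langle Q_1,U_T\rangle\le4(n_1+\tau)+\tfrac12\rho_1^2+\tfrac12\sum_t(\hat y_t-f_t)^2.$$

For $k\ge2$, Lemma 3 with $\Lambda=3n_k+\tau$ yields

$$\langle Q_k-Q_{k-1},Z_T\rangle\le e^{-k}+12(\rho_k+\rho_{k-1})\sqrt{3n_k+\tau}.$$

Sum these bounds and apply (6) with $Q=Q_K$. For the square loss, $\delta_t=\hat y_t-y_t$ and

$$R_T(f)=\sum_t\delta_t(\hat y_t-f_t)-\tfrac12\sum_t(\hat y_t-f_t)^2,$$

so the two sums of squares cancel. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 9

Let $n(r):=\lfloor\min\{H(r),T/2\}\rfloor$. This is at least $1$, and at least $\min\{H(r),T\}/4$. For $m\le\lfloor T/2\rfloor$, define

$$\theta_m:=\frac12\int_0^{\sqrt T}\frac{\mathbf 1\{m\le n(r)\}}{\sqrt{n(r)}}\,dr.$$

For each $r$, the integrand is a unit vector supported on the first $n(r)$ coordinates. Since $n$ is non-increasing, the triangle inequality and direct summation give

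$$\|\theta\|_2\le\frac{\sqrt T}2,\qquad\big\|(\theta_m)_{m>n(r)}\big\|_2\le\frac r2,\qquad\sum_m\theta_m\ge\frac{I(H)}4.$$

The experts are the sign vectors $\sigma\in\{\pm1\}^{\lfloor T/2\rfloor}$, with the uniform prior. Reserve a block of $T_m:=\lceil\theta_m^2\rceil$ rounds for coordinate $m$. The blocks use at most $T/2+T/4$ rounds.

In block $m$, expert $\sigma$ advises $\frac12+\sigma_m\theta_m/(2\sqrt{T_m})\in[0,1]$. In the remaining rounds all experts advise $\frac12$. The loss is the absolute loss, with independent uniform labels in $\{0,1\}$.

In both protocols, $d(\sigma,\sigma')^2=\sum_{m:\sigma_m\ne\sigma'_m}\theta_m^2$. Experts that share their first $n(r)$ signs are therefore within distance $r$. So $H_\sigma(r)\le n(r)\ln2\le H(r)$, and every expert fits $H$.

The learner loses $\frac12$ per round in expectation. A sum of $T_m$ random signs has expected absolute value at least $\sqrt{T_m/2}$, by Khintchine's inequality. The expected regret against the best expert is thus at least $\sum_m\theta_m/(2\sqrt2)\ge I(H)/12$, and some label sequence attains this. ∎

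### C.2 Proof of Lemma 10

Choose $r$ such that $m:=\min\{r\sqrt T,H(r)\}\ge0.9\,J(H)$, and let $b:=\lceil8T/m\rceil$. Since $m\le T$, we have $b\ge8$ and $m/9\le T/b\le m/8$.

Expert $0$ has prior mass $\frac12$ and loses $1/b$ in every round. The remaining mass is uniform on the words $\omega\in[b]^T$. In round $t$, draw $\zeta_t$ uniformly from $[b]$ and give $\omega$ the loss $\mathbf 1\{\omega_t=\zeta_t\}$. Every learner has expected total loss $T/b\ge J(H)/10$.

It remains to show that an expert $i$ of zero loss fits $H$. Such experts are at distance zero from each other, and their total mass is $\frac12(1-1/b)^T\ge\frac12e^{-m/4}$. Thus, for $r'\le r$,

$$H_i(r')\le\ln2+H(r)/4\le H(r)\le H(r').$$

Moreover, $d(i,0)=\sqrt T/b\le r$. So for $r'\ge r$ we have $H_i(r')\le\ln2\le H(r')$. ∎

## Appendix D. Proofs for Section 5

Both priors perturb a realizable learner at a few rounds, following Ben-David et al. (2009), Rakhlin et al. (2015) and Hanneke et al. (2023). Choosing these rounds at random is the idea behind the fractional covers of Alon et al. (2021) and Block et al. (2021).

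### D.1 Proof of Theorem 12

**The experts.** For $k\ge1$ and non-empty $W\subseteq\mathcal F$, define

$$\mathrm{rk}_k(W):=\sum_{l=0}^k(k-l+1)\,\mathrm{fat}_{2^{-l}}(W),\qquad D_k:=k+\mathrm{rk}_k(\mathcal F).$$

Put $\bar D_k:=\min\{D_k,T\}$, so that

$$\bar D_k\le k+\sum_{l=0}^k(k-l+1)\,\varphi(2^{-l}). \tag{7}$$

Let $K$ be the largest $k$ with $D_k\le T$. If there is none, the bounds (9) and (10) below hold trivially for any learner.

Fix a level $k\le K$, and let $\epsilon=2^{-k}$ and $\nu=D_k/T$. An expert of level $k$ is a sequence of integers $m_1,\dots,m_T$, each of which is zero or satisfies $2\le|m_t|\le2^k$. It maintains a set $W$, initially $\mathcal F$. In round $t$ it acts as follows.

1. It splits $W$ into cells according to the value of $\lfloor f(x_t)/\epsilon\rfloor$.
2. It lets $b_t$ be the first index of a non-empty cell of largest rank.
3. It advises $\epsilon(b_t+m_t)$, clipped to $[0,1]$.
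4. If $m_t\ne0$ and cell $b_t+m_t$ is non-empty, it replaces $W$ by that cell.

Every replacement lowers the rank by at least $\log_2|m_t|$. To see this, let $j=\lfloor\log_2(|m_t|-1)\rfloor$. The cells $b_t$ and $b_t+m_t$ are separated at $x_t$ by at least $2^j\epsilon$. One of them has smaller $\mathrm{fat}_{2^j\epsilon}$ than $W$, since otherwise their shattered trees could be joined under a new root. That cell has rank at most $\mathrm{rk}_k(W)-(j+1)$, and by the choice of $b_t$ so does cell $b_t+m_t$. Finally, $j+1\ge\log_2|m_t|$.

**The prior.** Level $k$ receives mass at least $2^{-k}$. Within the level the $m_t$ are independent, and each permitted $m\ne0$ has probability $\nu/(4m^2)$. Zero then has probability at least $1-\nu/3\ge e^{-\nu/2}$.

**The chain.** Fix the sequence and $f\in\mathcal F$. Define $Q_k$ by generating an expert of level $k$ round by round. Let $u_t:=\lfloor f(x_t)/\epsilon\rfloor-b_t$. Set $m_t=u_t$ with probability

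$$q_t:=\min\{1,\nu u_t^2\}\,\mathbf 1\{|u_t|\ge2\},$$

and set $m_t=0$ otherwise. Then $f$ never leaves $W$, so $\sum_{t:m_t\ne0}\log_2|m_t|\le D_k$.

In the likelihood ratio $Q_k/\pi$, a round with $m_t\ne0$ contributes at most $4m_t^4\le m_t^6$. Any other round contributes at most $e^{\nu/2}$. Hence

$$Q_k\le2^k\,2^{6D_k}e^{D_k/2}\,\pi\le e^{6D_k}\pi.$$

The error of the advice in round $t$ is at most $2\epsilon$, unless $|u_t|\ge2$ and $m_t=0$. In that case $q_t=\nu u_t^2$ and the error is at most $2\epsilon|u_t|$. The squared error is therefore always at most $4\epsilon^2(1+q_t/\nu)$.

The sum $\mathbb E\sum_tq_t$ is the expected number of replacements, which is at most $D_k$. So $Q_1,\dots,Q_K$ is a chain with

$$n_k=6D_k,\qquad\rho_k\le3\cdot2^{-k}\sqrt T. \tag{8}$$

**Part (a).** By (8) and $d\le\sqrt T$, we have $d(Q_k,Q_{k-1})\le9\cdot2^{-k}\sqrt T$ for $1\le k\le K$. Theorem 8(a) and (4) give

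$$R_T(f)\le C\sum_{k\ge1}2^{-k}\sqrt{T\bar D_k}. \tag{9}$$

Here $\rho_K\sqrt T$ is absorbed by the term $k=K+1$, because $\bar D_{K+1}=T$.

Insert (7), use subadditivity of the square root, and exchange the two sums. This bounds (9) by $C\sqrt T\big(1+\sum_l2^{-l}\sqrt{\varphi(2^{-l})}\big)$. Since $\varphi$ is non-increasing, the last sum is at most $2\int_0^1\sqrt{\varphi(\epsilon)}\,d\epsilon$.

**Part (b).** For $k_0\le K$, apply Theorem 8(b) to the chain $Q_{k_0},\dots,Q_K$. Using $2^{-k_0}\sqrt{T\tau}\le4^{-k_0}T+\tau$, we get

$$R_T(f)\le C\Big(\ln T+4^{-k_0}T+\bar D_{k_0}+\sum_{k>k_0}2^{-k}\sqrt{T\bar D_k}\Big). \tag{10}$$

For $k_0>K$ this holds trivially. By (7), $\bar D_k\le\min\{T,C_{A,p}2^{kp}\}$. Taking $k_0=\lceil(\log_2T)/(p+2)\rceil$ and summing gives the three rates. ∎

### D.2 Proof of Theorem 13

**The experts.** Let $\nu:=M/(2L)$. The experts are the words $\omega\in\{0,1\}^{3L}$, and under $\pi$ the bits are independent with mean $\nu$.

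Each expert runs a copy of $\mathsf A$ on a subsequence of the examples. At its $j$-th mistake it passes the current example to its copy if $\omega_j=1$. It passes no other examples, and it retires after $3L$ mistakes.

The learner follows an expert drawn from the FreeChain weights, conditioned on the active experts. If these have weight zero, it follows any active expert. As in Chernov and Vovk (2009), retired experts are charged the learner's expected loss. That loss then equals $\langle w_t,\ell_t\rangle$.

Let $\hat L$ be the learner's total expected loss. Every expert has total loss at most $3L+\hat L$, so

$$d(i,j)^2\le6L+2\hat L\quad\text{for all }i,j. \tag{11}$$

**The chain.** Fix the sequence and $f$. Call a round *bad* for an expert if the expert errs and $f$ does not. Call it *good* if $f$ errs and the expert does not. Let $q_k:=\min\{1,4^k\nu\}$, and let $K\ge1$ be minimal with $q_K=1$. Then $4^K<8L/M$.

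For $k\le K$, generate $\omega$ along the sequence. In each bad round, set the current bit to $1$ with probability $q_k$. Set all other bits to $0$.

On the examples that are passed, $f$ never errs and $\mathsf A$ always errs, so there are at most $M$ of them. The expected number of bad rounds is therefore at most

$$M/q_k\le\min\{L,\ 8L4^{-k}\}.$$

Retirement requires at least $2L$ bad rounds, so it has probability at most $\frac12$. In particular, some expert never retires.

Let $Q_k$ be the law of $\omega$ conditioned on not retiring. Then

$$Q_k\le2\,(q_k/\nu)^M(1-\nu)^{-3L}\pi\le2\cdot4^{kM}e^{3M}\pi\le e^{6kM}\pi,$$

so we have a chain with $n_k=6kM$.

Let $b_k$ and $c_k$ be the expected numbers of bad and good rounds under $Q_k$. Then $b_k\le B_k:=16L4^{-k}$, and $b_K\le M$. The mean loss under $Q_k$ is $L_f+b_k-c_k$. The mean distance to the loss sequence of $f$ is at most $\sqrt{b_k+c_k}$.

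**Stopping the chain.** Let $\kappa$ be the first $k\le K$ with $c_k\ge2B_k$, or $K$ if there is none. In both cases,

$$b_\kappa-c_\kappa\le M-c_\kappa/2.$$

Apply Theorem 6 and (4) to $Q_1,\dots,Q_\kappa$. Use (11) for $d(\pi,\pi)$ and the first link. For the other links, use the triangle inequality through $f$, together with $c_k<2B_k$ for $k<\kappa$. This gives

$$\hat L-L_f\le C\sqrt{M(L+\hat L)}+C\sum_{k\ge1}2^{-k}\sqrt{kML}+CMK^2+21\sqrt{c_\kappa n_\kappa}-\frac{c_\kappa}2.$$

The last two terms together are at most $221n_\kappa\le CMK$. Also $MK^2\le CM2^K\le C\sqrt{ML}$. Hence

$$\hat L-L_f\le C\sqrt{M(L+\hat L)}.$$

Since $M\le L$ and $L_f\le L$, this implies $\hat L\le CL$. Substituting back gives $\hat L-L_f\le C\sqrt{ML}$. ∎
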